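# A Sharp Logarithmic Bound on the Loss of Approximate Bayesian Classification Under Doubling Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*—The approximate Bayesian (AB) rule of Merhav and Ephraim classifies a test sequence from training data without using the prior weights of the source parameters. It is known to attain the exponent of the Bayes conditional error probability $P^*$ for grid priors with no exponentially small weights. This theorem is strengthened here to a finite-length inequality. If the prior mass of a ball grows at most as the $D$th power of its radius, and the likelihood functions satisfy two width conditions, then the AB error probability exceeds $P^*$ by a factor of order at most $[\log(1/P^*)]^D$. The grid theorem is the case $D=0$. For finite-alphabet memoryless sources whose training sequences are of equal length, or no shorter than the test sequence, the bound holds for all training data with a constant independent of the lengths. For Markov and hidden Markov sources it holds with an explicit factor that depends on the data and the lengths. When $D\ge1$, no rule that ignores the prior achieves a smaller power, even for binary memoryless sources. For finite-alphabet memoryless sources and priors of full support, the growth condition is also necessary: without it, the AB error probability is not even uniformly $O(\sqrt{P^*})$.**

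## I. Introduction

When information sources are known only through training data, the classifier with the least error probability depends on a prior distribution of their parameters. In applications such as speech recognition this prior is seldom available. This paper studies how much error probability is lost by ignoring it.

We use the setting of Merhav and Ephraim [1]. The parameters of $M\ge2$ sources are drawn independently from a prior $\beta$ on a set $\Lambda$. Source $i$ emits a training sequence $y_i$ of length $n_i$, and $Y\triangleq(y_1,\dots,y_M)$. One source, chosen uniformly, emits a test sequence $x\in U^n$. Given the parameters, all sequences are independent and have known densities $p(\cdot|\lambda)$. Integrals over $x$ are sums when the alphabet $U$ is finite.

A decision rule is a partition $\Omega=(\Omega_1,\dots,\Omega_M)$ of $U^n$, which may depend on $Y$. Its conditional error probability is

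$$P_\Omega(e|Y)=\frac1M\sum_{i=1}^M\int_{\Omega_i^c}p(x|y_i)\,dx,\qquad p(x|y)\triangleq\frac{\int p(x|\lambda)p(y|\lambda)\,d\beta}{\int p(y|\lambda)\,d\beta}.\tag{1.1}$$

The Bayesian rule $\Omega^*$ [2] selects an index maximizing $p(x|y_i)$, and so minimizes (1.1). The AB rule $\Omega'$ of [1] selects an index maximizing

$$\mu(x|y_i)\triangleq\frac{\sup_{\lambda\in\Lambda}p(x|\lambda)p(y_i|\lambda)}{\sup_{\lambda\in\Lambda}p(y_i|\lambda)}.\tag{1.2}$$

We assume that these suprema are finite and measurable and that the denominator is positive. We abbreviate

$$P^*\triangleq P_{\Omega^*}(e|Y),\qquad P'\triangleq P_{\Omega'}(e|Y),\qquad t\triangleq1+\ln(1/P^*).$$

The main theorem of [1] concerns a finite grid $\Lambda$ whose points all have prior mass at least $2^{-n\epsilon_n}$, where $\epsilon_n\to0$. It shows that for every $Y$

$$P'\le2^{2n\epsilon_n}P^*,\tag{1.3}$$

so that the two rules have the same error exponent. Inequality (1.3) deteriorates as the grid is refined, and it is empty unless $P^*<|\Lambda|^{-2}$.

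Here the grid assumption is replaced by a doubling condition on the prior, with a constant $A$ and an exponent $D$. Under two conditions on the widths of the likelihood functions, it is shown that

$$P'\le CA^2\,t^D P^*,\tag{1.4}$$

where $C$ depends only on $D$ and on the width conditions. Thus the loss is governed by the Bayes error itself. For finite-alphabet memoryless sources with $n_i\ge n$, the width conditions hold uniformly in the data and the lengths. Two converses are proved for such sources. First, neither the power $D\ge1$ of $t$ nor the square of $A$ can be reduced by any rule that ignores the prior. Second, among priors of full support, the doubling priors are exactly those for which $\ln P'/\ln P^*\to1$ uniformly as $P^*\to0$.

The Bayesian problem was also studied at the level of exponents for Markov sources in [3]. Finer terms of $P^*$ itself were studied in [4], for smooth memoryless models. Statistics like (1.2) were analyzed under Neyman–Pearson criteria in [5], [6]. The closest route to (1.4) from earlier work is to insert pointwise bounds on mixtures [7]–[10] into the proof of (1.3). Apart from special priors, this gives a factor that grows polynomially with the lengths (see Section III). Our proof borrows two ideas. Comparing the prior masses of concentric balls is used in [11] to remove logarithmic factors from posterior convergence rates. Changing measure up to a small additive error is used for universal decoding in [12].

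Section II contains the main theorem and its proof, and Section III relates it to earlier bounds. Section IV applies it to specific sources and states the converses, which are proved in the Appendix. Section V concludes.

## II. Finite-Length Performance of the AB Decision Rule

Let $d$ be a pseudometric on $\Lambda$ with measurable closed balls $B(\lambda,r)$. Define

$$g_i(\lambda)\triangleq\frac{p(y_i|\lambda)}{\sup_{\lambda'}p(y_i|\lambda')},$$

so that $\mu(x|y_i)=\sup_\lambda p(x|\lambda)g_i(\lambda)$. Fix $n$, $Y$, and a number $a>0$. Three conditions will be used.

B1) There are $A\ge1$ and $D\ge0$ such that for all $\lambda\in\Lambda$, $r>0$, and $s\ge1$

$$\beta(B(\lambda,sr))\le As^D\beta(B(\lambda,r)).\tag{2.1}$$

B2) For each $i$ there are $\hat\lambda_i\in\Lambda$ and $R_i>0$ such that

$$g_i(\lambda)\le\exp\{a-d^2(\lambda,\hat\lambda_i)/R_i^2\},\qquad\lambda\in\Lambda.\tag{2.2}$$

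B3) There are radii $r_i>0$ and a set $G\subseteq U^n$, with $\int_{G^c}p(x|y_i)\,dx\le P^*$ for all $i$, that have the following property. Each of the functions $g_i(\cdot)$ and $p(x|\cdot)g_i(\cdot)$, $x\in G$, is at least $e^{-a}$ times its supremum throughout some ball of radius $r_i$. The ball may depend on the function.

A prior satisfying B1 for some $A$ and $D$ is called *doubling* [13]. It gives positive mass to every ball. Condition B2 bounds the width of the training likelihood from above, and B3 bounds the widths of the likelihood peaks from below. Only the ratio

$$\kappa\triangleq\max_i R_i/r_i$$

enters the result.

*Theorem 1:* Under B1–B3, if $P^*>0$ then

$$P'\le13A^2e^{2a}\left(1+2\kappa\sqrt{t+2a+D}\right)^{2D}P^*.\tag{2.3}$$

If $P^*=0$, then $P'=0$.

The theorem places no further restriction on the alphabet, the memory of the sources, or their number. The lengths $n$ and $n_i$ do not appear in (2.3). In regular models $R_i$ and $r_i$ both shrink as the lengths grow, while $\kappa$ stays bounded.

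*Proof of Theorem 1:* Let $T\ge\max\{2a,D\}$. Fix $i$ and omit it from the notation. For $j\ge0$ define

$$B_j\triangleq B(\hat\lambda,R\sqrt{T+j}),\qquad b_j\triangleq\beta(B_j),\qquad w_j\triangleq A(1+2\kappa\sqrt{T+j})^D.$$

The sets $S_0\triangleq B_0$ and $S_j\triangleq B_j\setminus B_{j-1}$, $j\ge1$, partition $\Lambda$. Put

$$W\triangleq e^aw_0,\qquad\delta\triangleq5We^{a-T},\qquad V\triangleq\int g\,d\beta.$$

Suppose that a ball $B$ of radius $r$ meets $B_j$. The concentric ball of radius $r+2R\sqrt{T+j}$ then contains $B_j$, and B1 gives

$$\beta(B)\ge b_j/w_j.\tag{2.4}$$

By B3, $g\ge e^{-a}$ on some ball of radius $r$. By B2 and $T\ge2a$, this ball lies in $B_0$. Therefore

$$V\ge e^{-a}b_j/w_j,\qquad j\ge0.\tag{2.5}$$

For $j\ge1$ we have $g\le e^{a-T-j+1}$ on $S_j$. Since $T\ge D$, we also have $w_j\le w_0(1+j/T)^{D/2}\le w_0e^{j/2}$. Consequently,

$$e^a\sum_{j\ge1}\frac{w_j}{b_j}\int_{S_j}g\,d\beta\le We^{a-T}\sum_{j\ge1}e^{1-j/2}\le\delta.\tag{2.6}$$

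Together, (2.5) and (2.6) yield

$$\frac1V\int_{B_0^c}g\,d\beta\le\delta.\tag{2.7}$$

We now compare $p(x|y)=V^{-1}\int p(x|\lambda)g\,d\beta$ with $\mu(x|y)$. The contribution of $B_0$ to $p(x|y)$ is at most $\mu(x|y)b_0/V\le W\mu(x|y)$. By (2.7), the remainder integrates over $x$ to at most $\delta$. Thus, for every measurable $E\subseteq U^n$,

$$\int_Ep(x|y)\,dx\le W\int_E\mu(x|y)\,dx+\delta.\tag{2.8}$$

For the reverse comparison, assume that $\delta\le1/2$. Then (2.7) gives $V\le b_0+V/2$, that is, $V\le2b_0$. Let $x\in G$, and let $B$ be the ball that B3 provides for $p(x|\cdot)g(\cdot)$. Applying (2.4) to each $S_j$ that meets $B$, we obtain

$$\mu(x|y)\le\frac{e^a}{\beta(B)}\int_Bp(x|\lambda)g\,d\beta\le e^a\sum_{j\ge0}\frac{w_j}{b_j}\int_{S_j}p(x|\lambda)g\,d\beta.$$

The term $j=0$ is at most $W(V/b_0)p(x|y)\le2Wp(x|y)$. By (2.6), the other terms together integrate over $x$ to at most $\delta$. Hence, for measurable $E\subseteq G$,

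$$\int_E\mu(x|y)\,dx\le2W\int_Ep(x|y)\,dx+\delta.\tag{2.9}$$

As in [1], we use the fact that $\Omega'$ minimizes the cost

$$\mu_\Omega\triangleq\frac1M\sum_{i=1}^M\int_{\Omega_i^c\cap G}\mu(x|y_i)\,dx.$$

The set $G^c$ contributes at most $P^*$ to $P'$. Therefore (2.8), (2.9), and $W\ge1$ imply

$$P'\le P^*+W\mu_{\Omega'}+\delta\le P^*+W\mu_{\Omega^*}+\delta\le3W^2P^*+10W^2e^{a-T}.\tag{2.10}$$

If $\delta>1/2$, the last expression exceeds one, so it bounds $P'$ in this case too. For $P^*>0$, the choice $T=t+2a+D$ gives (2.3). For $P^*=0$, let $T\to\infty$. ∎

## III. Discussion

Theorem 1 contains the theorem of [1] for every parametric family. On a grid whose masses are at least $2^{-n\epsilon_n}$, B1 holds with $A=2^{n\epsilon_n}$ and $D=0$. For any $a>0$, B2 holds with large $R_i$, and B3 holds with $G=U^n$ and $r_i$ smaller than the grid spacing. Letting $a\to0$ in (2.3) gives (1.3) up to the factor 13.

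More generally, let all quantities depend on $n$. The two error exponents agree whenever the logarithm of the factor in (2.3) is $o(n)$. If $A$, $D$, $a$, and $\kappa$ are bounded, then as $P^*\to0$

$$0\le\ln P'-\ln P^*\le D\ln\ln(1/P^*)+O(1).\tag{3.1}$$

In that case $\ln P'/\ln P^*\to1$ however slowly $P^*$ decays. This covers nearly indistinguishable sources, for which both exponents vanish and their equality says nothing.

Condition B1 admits the usual continuous priors. A density bounded above and away from zero on a convex body in $\mathbb R^q$ satisfies it in the Euclidean metric, with $D=q$. Every Dirichlet prior satisfies it in the Hellinger metric, since power weights on the sphere are doubling [14, ch. 5]. The condition is preserved by finite products and by reweighting with a function bounded above and away from zero.

To compare with pointwise methods, define

$$V(z)\triangleq\frac{\int p(z|\lambda)\,d\beta}{\sup_\lambda p(z|\lambda)},$$

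and let $xy$ denote the combined data, with likelihood $p(x|\lambda)p(y|\lambda)$. Then

$$p(x|y)=\mu(x|y)\,\frac{V(xy)}{V(y)}.\tag{3.2}$$

The proof in [1] bounds the last ratio uniformly in $x$. For memoryless sources and priors within constant factors of Jeffreys' prior, $V(z)$ is determined up to constants by the length of $z$ [7], [8]. In that special case the pointwise method already bounds $P'/P^*$ by a constant when $n_i\ge n$.

For other priors the ratio can vary by a power of $n$. As an example, take a coin with a uniform prior and $x=1^n$. The ratio in (3.2) is of order $\sqrt n$ for $y=0^n$, and of order one for $y=1^n$. Theorem 1 avoids this power of $n$ because (2.8) and (2.9) need only be accurate down to the level $P^*$.

## IV. Results for Specific Sources

Subsection A verifies the width conditions for hidden Markov models (HMMs), and subsection B does so for Markov and memoryless sources. Subsection C gives the converses. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $A$, $D$, and the model, and may change between occurrences. The symbol $\asymp$ denotes equality up to such factors.

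### A. Hidden Markov Models

Let $\Lambda$ be a product of probability simplices with $k$ coordinates in total, and let

$$d^2(\lambda,\lambda')\triangleq\sum_{b=1}^k\left(\sqrt{\lambda_b}-\sqrt{\lambda'_b}\right)^2.\tag{4.1}$$

Note that $d^2\le2k$. Write $\mathrm{KL}$ for relative entropy. On a single simplex we shall use the standard inequalities $d^2(P,Q)\le\|P-Q\|_1$ and

$$d^2(P,Q)\le\mathrm{KL}(P\|Q)\le\sum_b\frac{(P_b-Q_b)^2}{Q_b}\le\Big(1+\max_b\sqrt{P_b/Q_b}\Big)^2d^2(P,Q).\tag{4.2}$$

*Lemma 1:* Let $F$ be a polynomial on $\Lambda$ of degree at most $m$, with nonnegative coefficients. Then $F\ge e^{-60k}\max F$ throughout some ball of radius $1/(2\sqrt{m+2k})$.

*Proof:* We may assume that $\max F>0$. The first step is the reestimation inequality of Baum *et al.* [15]. Let $\lambda^*$ be a maximizer. Weight each monomial by its share of $F(\lambda^*)$, and let $\nu_b$ be the mean exponent of $\lambda_b$ under these weights. Jensen's inequality gives

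$$1\ge\frac{F(\lambda)}{F(\lambda^*)}\ge\prod_{b:\nu_b>0}(\lambda_b/\lambda_b^*)^{\nu_b}.$$

The product is therefore maximized at $\lambda^*$. Let $m_s$ be the sum of $\nu_b$ over the $s$th simplex, and let $\lambda^{(s)}$ be the component of $\lambda$ in that simplex. If $m_s>0$, maximality forces $\lambda_b^*=\nu_b/m_s$ there. Hence

$$\frac{F(\lambda)}{F(\lambda^*)}\ge\exp\Big\{-\sum_sm_s\,\mathrm{KL}(\lambda^{*(s)}\|\lambda^{(s)})\Big\},\qquad\sum_sm_s\le m.\tag{4.3}$$

Put $m'=m+2k$. In a simplex with $k_s$ coordinates, define $\bar\lambda_b=(1-k_s/m')\lambda_b^*+1/m'$. If $d(\lambda,\bar\lambda)\le1/(2\sqrt{m'})$, then $\lambda_b\ge\bar\lambda_b/4\ge\lambda_b^*/8$ for all $b$, and

$$d(\lambda^{*(s)},\lambda^{(s)})\le\sqrt{2k/m'}+1/(2\sqrt{m'})\le2\sqrt{k/m'}.$$

Since $(1+\sqrt8)^2<15$, (4.2) bounds each divergence in (4.3) by $60k/m'$. ∎

We consider two kinds of HMM with $S$ states. In both, prescribed transitions may be forbidden, so left–right models are included.

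*1) Finite-alphabet HMMs:* The parameter consists of the initial, transition, and output probabilities, with the metric (4.1). Let $\bar d(\lambda,\lambda')$ be the least distance between $\lambda$ and the versions of $\lambda'$ obtained by permuting states in a way that preserves the model. Let $R_i>0$ be any number such that, for some $\hat\lambda_i$,

$$g_i(\lambda)\le\exp\{1-\bar d^2(\lambda,\hat\lambda_i)/R_i^2\},\qquad\lambda\in\Lambda.\tag{4.4}$$

This condition involves only the training data, and $R_i^2=2k$ always satisfies it.

*2) Gaussian HMMs:* The output in each state is a Gaussian vector. Its mean and nonsingular covariance are continuously differentiable functions of a state parameter $\theta$, which ranges over a compact convex set. The squared Euclidean distances between state parameters are added to (4.1). On such parameter sets this includes the cepstral HMMs of [1], as well as the autoregressive HMMs with zero initial conditions in each frame.

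*Theorem 2:* Let $\beta$ satisfy B1. The following bounds hold for all $M$, $n$, and $Y$.

a) For finite-alphabet HMMs, $P'\le C(\alpha t)^DP^*$, where $\alpha=1+\max_i(n+n_i)R_i^2$.

b) For Gaussian HMMs, $P'\le CZ^{3D}P^*$, where $Z=n+\max_i(n_i+\|y_i\|^2)$.

No lower bound on the transition probabilities is required. If $P^*$ decays exponentially, and the training lengths and energies are subexponential in $n$, both parts give equal exponents. This carries out, for these models, the extension to continuous priors that is mentioned without proof in [1]. Part a) gives the stronger conclusion (3.1) when $n_i\ge n$ and the training likelihoods have widths $R_i=O(n_i^{-1/2})$.

*Proof of Theorem 2:* a) The functions in B3 are polynomials with nonnegative coefficients and degree at most $2(n+n_i)$. By Lemma 1, B3 holds with

$$G=U^n,\qquad a=60k,\qquad r_i^{-2}=8(n+n_i+k).\tag{4.5}$$

State permutations are isometries that preserve the likelihoods, so B3 also holds for $\bar d$. A $\bar d$-ball is a union of at most $S!$ balls of the metric $d$, so B1 holds for $\bar d$ with constant $S!A$. Condition B2 follows from (4.4). Since $\kappa^2\le C\alpha$, Theorem 1 gives the claim.

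b) The output densities are uniformly positive on the unit cube. Hence $P^*\ge c^n/2$ and $t\le Cn$. For a small $c>0$ we also have $E_\lambda\exp(c\|x\|^2)\le2^n$ for all $\lambda$, by conditioning on the states. Thus $G=\{x:\|x\|^2\le C'n\}$ meets the probability requirement of B3 when $C'$ is large.

Take a maximizer of one of the functions in B3. Fix its output parameters and apply Lemma 1 to the initial and transition probabilities. The log-density of an output $u$ is Lipschitz in $\theta$ with constant $C(1+\|u\|^2)$. For $x\in G$, moving the output parameters by at most $c/Z$ therefore changes the contribution of every state sequence by a factor between $e^{-1}$ and $e$. Hence B3 holds with $a=60k+1$ and $r_i=c/Z$. Since $\Lambda$ is bounded, B2 holds with constant $R_i$. Now (2.3) applies with $\kappa\le CZ$ and $t\le CZ$. ∎

### B. Markov and Memoryless Sources

Here $\Lambda$ is the set of all transition matrices, or of all probability vectors, on a finite alphabet. The metric is (4.1).

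*Theorem 3:* Let $\beta$ satisfy B1. The following bounds hold for all $M$, $n$, and $Y$.

a) For Markov chains with a known initial state,

$$P'\le C(\alpha t)^DP^*,\qquad\alpha=\max_i\frac{n+n_i}{1+v_i},$$

where $v_i$ is the smallest number of transitions out of any state in $y_i$.

b) For memoryless sources, if all $n_i\ge n$ or if all $n_i$ are equal, then

$$P'\le Ct^DP^*.\tag{4.6}$$

In part b), equally long training sequences may be arbitrarily shorter or longer than the test sequence, and they need not be typical of any source.

For the proof, let $P_z$ be the empirical distribution of a sequence $z$ of length $m$. In the memoryless case,

$$V(z)=\int e^{-m\,\mathrm{KL}(P_z\|\lambda)}\,d\beta.$$

*Lemma 2:* Under B1, for memoryless sources,

$$V(z)\asymp\int e^{-m\,\mathrm{KL}(P_z\|\lambda)/2}\,d\beta\asymp\beta(B(P_z,m^{-1/2})).$$

*Proof:* The first quantity is at most the second. Split the second integral according to $j\le m\,d^2(P_z,\lambda)<j+1$. By (4.2) and B1, it is at most the third quantity times $A\sum_{j\ge0}e^{-j/2}(j+1)^{D/2}$.

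Conversely, Lemma 1 gives a ball of radius at least $c/\sqrt m$ on which $m\,\mathrm{KL}(P_z\|\lambda)\le60k$. By (4.2), this ball lies within distance $\sqrt{60k/m}$ of $P_z$. By B1, its mass is at least a constant times the third quantity. This bounds $V(z)$ from below. ∎

*Proof of Theorem 3:* a) Let $\hat\lambda_i$ be the empirical transition matrix, with arbitrary rows for states that are never left. Let $N_s$ count the transitions out of state $s$ in $y_i$. By (4.2),

$$g_i(\lambda)=\exp\Big\{-\sum_sN_s\,\mathrm{KL}(\hat\lambda_i^{(s)}\|\lambda^{(s)})\Big\}\le\exp\{2k-(1+v_i)d^2(\lambda,\hat\lambda_i)\}.$$

Thus B2 holds with $R_i^{-2}=1+v_i$, and B3 holds with (4.5). Theorem 1 applies with $\kappa^2\le C\alpha$.

b) The same argument applies to a single simplex, with $v_i=n_i$. It proves (4.6) when all $n_i\ge n$. Suppose instead that $n_i=N<n$ for all $i$, and define

$$J_i(x)\triangleq\ln\frac{p(x|P_x)}{\mu(x|y_i)}=\min_\lambda\big[n\,\mathrm{KL}(P_x\|\lambda)+N\,\mathrm{KL}(P_{y_i}\|\lambda)\big].\tag{4.7}$$

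The minimum is attained at $P_{xy_i}$.

Consider an $x$ at which $\Omega^*$ selects $i$, $\Omega'$ selects $j\ne i$, and $J_i(x)\le2t$. Then $J_j(x)\le2t$ as well. By (4.2), for $l\in\{i,j\}$,

$$d(P_{xy_l},P_x)\le\sqrt{2t/n},\qquad d(P_{y_l},P_x)\le2\sqrt{2t/N}.$$

Since $n+N\le2n$, Lemma 2 and B1 give

$$V(xy_i)\le Ct^{D/2}V(xy_j),\qquad V(y_j)\le Ct^{D/2}V(y_i).$$

By (3.2), $p(x|y_i)\le Ct^Dp(x|y_j)$. The term $p(x|y_j)/M$ is counted in $P^*$. Summing over $x$, we get

$$P'-P^*\le Ct^DP^*+\max_i\sum_{x:J_i(x)>2t}p(x|y_i).\tag{4.8}$$

Agrawal [16, Theorem I.3] proved that $E_\lambda\exp\{sn\,\mathrm{KL}(P_x\|\lambda)\}\le(1-s)^{-(k-1)}$ for all $n$, all $\lambda$, and $0\le s<1$. Bound the minimum in (4.7) by its value at the parameter that generates $x$. Taking $s=1/2$ and using Lemma 2, we obtain

$$\sum_xp(x|y_i)e^{J_i(x)/2}\le\frac{2^{k-1}}{V(y_i)}\int e^{-N\,\mathrm{KL}(P_{y_i}\|\lambda)/2}\,d\beta\le C.$$

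By Markov's inequality, the last term of (4.8) is at most $Ce^{-t}\le CP^*$. ∎

### C. Converse Results

The first converse applies to every decision rule, randomized or not, that is not told which of two priors is in force.

*Theorem 4:* Consider $M=2$ binary memoryless sources.

a) Let $D\ge1$ and $0<\eta<1$. There is $A=A(D,\eta)$ with the following property. For every large even $n$, there are training sequences of a common length $N\ge n$ and two priors on $[0,1]$ satisfying B1 with $(A,D)$, such that every rule $\Omega$ obeys

$$P_\Omega(e|Y)\ge t^{D-\eta}P^*$$

under at least one of the priors. The value of $P^*$ is the same for both priors and tends to zero as $n\to\infty$.

b) Let $A\ge4$ and let $n$ be even. There are training sequences and two priors on a common four-point grid, with all masses at least $1/A$, such that every rule obeys $P_\Omega(e|Y)\ge A^2P^*/33$ under at least one of the priors.

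By part a) and (4.6), the AB rule attains the smallest possible power of $t$ for each $D\ge1$. By part b), the factor $A^2$ in (2.3), and likewise the factor in (1.3), is optimal up to a constant.

The second converse identifies the priors for which the AB rule succeeds.

*Theorem 5:* Consider memoryless sources on $k\ge2$ letters, and a fixed prior that gives positive mass to every nonempty open subset of the simplex. The following statements are equivalent. In ii)–iv), the assertion is uniform over all $M$, $n$, and $Y$ with $\min_in_i\ge n$.

i) The prior is doubling in the metric (4.1).

ii) $P'\le Ct^DP^*$ for some constants $C$ and $D$.

iii) $\ln P'/\ln P^*\to1$ as $P^*\to0$.

iv) $P'\le C\sqrt{P^*}$ for some constant $C$.

Thus, if the AB rule always achieves half of $\ln(1/P^*)$ up to an additive constant, then it always achieves all of it up to a term $O(\ln t)$.

## V. Conclusions

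The exponential optimality theorem of [1] was extended to doubling priors and sharpened to a finite-length bound. For finite-alphabet memoryless sources, with equally long training sequences or with $n_i\ge n$, ignoring the prior costs at most a factor of order $[\ln(1/P^*)]^D$. For $D\ge1$ this power cannot be improved by any rule that ignores the prior. Among priors of full support, the AB rule admits a bound of this form only under the doubling condition.

For HMMs the bounds hold for all training data, but they may contain a power of the lengths. In the finite-alphabet case this power disappears when $n_i\ge n$ and the training likelihoods have widths of order $n_i^{-1/2}$. We have not determined the best factor for arbitrary HMM training data, nor whether doubling is necessary for sources with memory.

## Appendix

### 1. Proof of Theorem 4

In both parts, $n=2\ell$, $y_1=0^N$, $y_2=1^N$, and $\lambda$ is the probability of a one. Let $j$ be the number of ones in $x$, and call $x$ *balanced* if $j=\ell$.

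We construct one prior $\beta$. The second prior is its image under $\lambda\mapsto1-\lambda$, which interchanges the roles of the sources and preserves $P^*$. Every rule assigns at least half of the balanced sequences, in expectation, to one of the sources. By symmetry it suffices to consider a rule $\Omega$ that assigns at least half of them to source 2, and to evaluate it under $\beta$. We bound $P^*$ from above by the error probability of the rule that selects source 1 exactly when $j\le\ell$.

*Part a):* Constants here depend only on $D$ and $\eta$. Put

$$\epsilon=\eta/2,\qquad N=\lceil n^{D+2}\rceil,\qquad L=N+n.$$

Use the coordinate $\phi=\arcsin\sqrt\lambda\in[0,\pi/2]$, in which $d\asymp|\phi-\phi'|$. Let $h=\arcsin\sqrt{\ell/L}\asymp\sqrt{n/N}$, and define

$$(\phi_1,\phi_2,\phi_3,\phi_4)=(0,\ h,\ \pi/2-h,\ \pi/2).$$

For balanced $x$, these are the empirical distributions of $y_1$, $xy_1$, $xy_2$, and $y_2$. Give $\phi$ a density proportional to

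$$\prod_{l=1}^4\min\{1,4|\phi-\phi_l|/h\}^{\gamma_l},\qquad\gamma_1=\gamma_3=D-1,\quad\gamma_2=\gamma_4=\epsilon-1.$$

For large $n$, every $\phi$, and $0<r\le2$,

$$\beta\{\phi':|\phi'-\phi|\le r\}\asymp r\prod_{l=1}^4\min\{1,(|\phi-\phi_l|+r)/h\}^{\gamma_l}.\tag{A.1}$$

To see this, first omit the normalization. If $r\le h/8$, at most one factor of the density differs from one on the interval, and (A.1) follows by integrating a single power with exponent greater than $-1$. In particular, intervals of length between $h/8$ and $h/4$ have mass of order $h$. For larger $r$, subdivision into such intervals shows that both sides are of order $r$. The normalizing constant is therefore of order one.

Now replace $r$ by $sr$ on the right side of (A.1). The factors $l=2,4$ do not increase. Since $\phi_3-\phi_1\ge2h$, at least one of the factors $l=1,3$ equals one throughout. The other grows by at most $s^{D-1}$. Thus B1 holds with exponent $D$ and a constant independent of $n$.

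At the radii $N^{-1/2}$ and $L^{-1/2}$ we have $r/h\asymp n^{-1/2}$. Hence Lemma 2 and (A.1) give, for balanced $x$,

$$\frac{V(xy_1)}{V(y_1)}\asymp n^{(D-\epsilon)/2},\qquad\frac{V(xy_2)}{V(y_2)}\asymp n^{-(D-\epsilon)/2}.\tag{A.2}$$

For arbitrary $x$ we have $d^2(P_{xy_i},P_{y_i})\le2n/N$. By Lemma 2 and B1, both ratios are then at most $Cn^{D/2}$.

Next, $\mu(x|y_1)=\mu_j$ and $\mu(x|y_2)=\mu_{n-j}$, where

$$\mu_j\triangleq(j/L)^j(1-j/L)^{L-j}.$$

The derivative of $\ln\mu_j$ in $j$ is $\ln[j/(L-j)]$, which is at most $\ln(n/N)$ for $j\le n$. Therefore $\mu_j\le(n/N)\mu_\ell$ for $\ell<j\le n$. Put $\sigma=\binom n\ell\mu_\ell$. By (3.2),

$$P^*\le C\sigma\left[n^{-(D-\epsilon)/2}+\frac{n^2}{N}n^{D/2}\right]\le C\sigma n^{-(D-\epsilon)/2}.$$

The balanced sequences alone give

$$P^*\ge c\sigma n^{-(D-\epsilon)/2},\qquad P_\Omega(e|Y)\ge c\sigma n^{(D-\epsilon)/2}.$$

Since $(\ell/(eL))^\ell\le\sigma\le2^n(n/N)^\ell$, we have $P^*\to0$ and $t=O(n\ln n)$. Consequently, for large $n$,

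$$P_\Omega(e|Y)/P^*\ge cn^{D-\eta/2}\ge t^{D-\eta}.$$

*Part b):* Give the points $0$, $\theta$, $1-\theta$, $1$ the masses $1/A$, $1/2-1/A$, $1/A$, $1/2-1/A$, respectively. Put $\xi=A/2-1\ge A/4$ and $N=\lceil\theta^{-2}\rceil$. Let $\theta\to0$ with $n$ and $A$ fixed. Direct substitution in (1.1) gives

$$p(x|y_1)\sim\xi(1-\theta)^N\theta^j\quad(j\ge1),\qquad p(x|y_2)\sim\xi^{-1}(1-\theta)^N\theta^{n-j}\quad(j<n).$$

With $\sigma=\binom n\ell(1-\theta)^N\theta^\ell$, it follows that

$$P^*\le(1+o(1))\frac{\sigma}{2\xi},\qquad P_\Omega(e|Y)\ge(1-o(1))\frac{\xi\sigma}4.$$

The ratio is at least $(1-o(1))A^2/32$, which exceeds $A^2/33$ for small $\theta$. ∎

### 2. Proof of Theorem 5

Theorem 3 shows that i) implies ii). The implications from ii) to iii) and from iii) to iv) follow from $0<P^*\le P'\le1$. It remains to derive i) from iv). Constants in this proof depend only on $k$, $\beta$, and the constant in iv).

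*Step 1: Testing against a known source.* Take $M=2$, and let $y_1=y$ have length $n$. Let $q$ be a probability vector with rational entries, and put $Q(x)=p(x|q)$. Let $y_2$ have empirical distribution $q$, and let $n_2\to\infty$.

For every $\rho>0$, the function $g_2=\exp\{-n_2\mathrm{KL}(q\|\cdot)\}$ is at most $e^{-n_2\rho^2}$ outside $B(q,\rho)$. It equals one at $q$. It is at least $e^{-n_2\rho^2/2}$ on a fixed neighborhood of $q$, which has positive prior mass. Hence both $\mu(x|y_2)$ and $p(x|y_2)$ converge to $Q(x)$.

The AB rule therefore eventually selects source 1 throughout

$$\Gamma\triangleq\{x:\mu(x|y)>Q(x)\}.$$

Bound $P^*$ by the error probability of the rule that selects source 1 on a set $E$. In the limit, iv) gives

$$Q(\Gamma)^2\le K\big[p(E^c|y)+Q(E)\big],\tag{A.3}$$

where $K$ does not depend on $n$, $y$, $q$, or $E$.

*Step 2: The posterior keeps mass near $P_y$.* Suppose that every letter occurs in $y$, and take $q=P_y$. If $P_x\ne q$, then $q$ does not maximize the joint likelihood, and so $x\in\Gamma$.

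Consider a binomial variable with parameters $n$ and $j/n$, where $1\le j<n$. The value $j+1$ is $j/(j+1)\ge1/2$ times as likely as the value $j$, so the latter has probability at most $2/3$. Applying this to the count of one letter gives $Q(\Gamma)\ge1/3$.

Let $E=\{x:d(P_x,q)>L/\sqrt n\}$. By (4.2), $E_\lambda d^2(P_x,\lambda)\le k/n$ for every $\lambda$. Markov's inequality gives $Q(E)\le k/L^2$. It also gives $p(E^c|\lambda)\le k/L^2$ for $\lambda$ outside $B(q,2L/\sqrt n)$.

Fix $L\ge1$ with $2k/L^2\le1/(18K)$. By (A.3), the posterior mass of this ball is then at least $1/(18K)$. Its posterior mass is at most its prior mass divided by $V(y)$. Hence, whenever $y$ contains every letter,

$$V(y)\le18K\,\beta\big(B(P_y,2L/\sqrt n)\big).\tag{A.4}$$

*Step 3: The posterior does not collapse onto a face.* Suppose that the letter $b$ does not occur in $y$. Let $e_b$ be the point mass at $b$. For a fixed positive integer $j$ and large $n$, put

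$$q=\Big(1-\frac{4j}n\Big)P_y+\frac{4j}ne_b,\qquad\lambda'=\Big(1-\frac j{2n}\Big)P_y+\frac j{2n}e_b.$$

Let $x$ have $Q(x)>0$ and contain $b$ exactly $j$ times. Evaluating the numerator of (1.2) at $\lambda'$ gives

$$\frac{\mu(x|y)}{Q(x)}\ge8^{-j}\,\frac{(1-j/(2n))^{2n-j}}{(1-4j/n)^{n-j}}\longrightarrow(e^3/8)^j>1.$$

All such $x$ therefore lie in $\Gamma$ for large $n$, uniformly in $y$. Their total $Q$-probability tends to $e^{-4j}(4j)^j/j!$. Since $j!\le e\sqrt j\,(j/e)^j$, the square of this limit is at least

$$e^{-4j}\,\frac{(16/e^2)^j}{e^2j}.$$

As $16>e^2$, we can fix $j$ so that this exceeds $2Ke^{-4j}$.

Let $E$ be the event that $b$ does not occur in $x$. Then $Q(E)\le e^{-4j}$ and $p(E^c|y)\le n\,p(b|y)$, where $p(b|y)$ is the posterior mean of $\lambda_b$. By (A.3), $n\,p(b|y)\ge e^{-4j}$ for all large $n$. For the finitely many shorter sequences, including the empty one, $p(b|y)>0$ by full support. Thus

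$$p(b|y)\ge c/(n+1).\tag{A.5}$$

Related estimates for rare letters were obtained in [17], under the assumption that the prior density behaves like a power near the boundary.

Inequality (A.5) extends to every $y$. Indeed, inserting copies of $b$ reweights the posterior by an increasing function of $\lambda_b$, which cannot decrease the mean of $\lambda_b$. If $b$ occurs $N_b$ times in $y$, then $\mu(b|y)\le(N_b+1)/(n+1)$, because the joint likelihood is maximized at $P_{yb}$. By (3.2),

$$V(y)\le C(N_b+1)V(yb).\tag{A.6}$$

*Step 4: Doubling.* Fix an integer $J\ge32L^2$, and let $m\ge kJ$. Given a sequence $z$ of length $m$, form $z^+$ by appending the fewest letters needed for each letter to occur at least $J$ times. At most $kJ$ letters are appended. Hence $z^+$ has length at most $2m$, and $d^2(P_z,P_{z^+})\le2kJ/m$.

Put $B_z\triangleq B(P_{z^+},2L/\sqrt m)$. By (A.6) and (A.4),

$$V(z)\le CV(z^+),\qquad V(z^+)\le C\beta(B_z).\tag{A.7}$$

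Since $\sqrt{J/2}-2L\ge1$, every point of $B_z$ has all its coordinates at least $1/m$.

Associate with each $\lambda$ a sequence $z(\lambda)$ of length $m$, as follows. Choose a letter $b^*$ of largest probability. Each other letter $b$ occurs $\lfloor\sqrt{m\lambda_b}\rfloor^2$ times, and $b^*$ fills the remaining places. For $b\ne b^*$, the empirical frequency falls short of $\lambda_b$ by at most $2\sqrt{\lambda_b/m}$. Since $\lambda_{b^*}\ge1/k$, (4.2) gives

$$\mathrm{KL}(P_{z(\lambda)}\|\lambda)\le\frac{4k}m+k\Big(\sum_b2\sqrt{\lambda_b/m}\Big)^2\le\frac{8k^2}m.\tag{A.8}$$

Set $H=3k+\sqrt{2kJ}+2L$ and $r=H/\sqrt m$. The triangle inequality gives $B_{z(\lambda)}\subseteq B(\lambda,r)$.

Now fix $\lambda_0$ and define

$$F\triangleq\{\lambda\in B(\lambda_0,3r):\ \min_b\lambda_b\ge1/m\}.$$

As $\lambda$ ranges over $B(\lambda_0,2r)$, the empirical distribution of $z(\lambda)$ takes at most $k(4H+2)^k$ values. For each such $z$ we have $B_z\subseteq F$. By (A.8) and (A.7), the parameters that produce a given value have total mass at most $e^{8k^2}V(z)\le C\beta(F)$. Therefore

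$$\beta(B(\lambda_0,2r))\le C\beta(F).\tag{A.9}$$

Let $z_0=z(\lambda_0)$ and $P=P_{z_0^+}$. For $\lambda\in F$ we have $d(P,\lambda)\le4r$, and hence $\sqrt{P_b/\lambda_b}\le1+4H$ for all $b$. By (4.2), $\mathrm{KL}(P\|\lambda)\le C/m$ on $F$. Using (A.7) once more,

$$\beta(F)\le CV(z_0^+)\le C\beta(B_{z_0})\le C\beta(B(\lambda_0,r)).\tag{A.10}$$

Inequalities (A.9) and (A.10) prove doubling at the radii $H/\sqrt m$, $m\ge kJ$. Consecutive radii of this form differ by a factor less than $4/3$. It follows that

$$\beta(B(\lambda_0,3r/2))\le C\beta(B(\lambda_0,r))$$

for all $\lambda_0$ and all $r\le H/\sqrt{kJ}$. For larger $r$ the same inequality holds, because compactness and full support bound the masses of such balls away from zero. Iterating it gives B1. ∎
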